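# Sup-norm expansions for nonsmooth separable penalties, plug-in bias, and the lasso with generic signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (2025) obtains sup-norm expansions by treating one coordinate as the target and the others as a nuisance. Cross-correlation is measured there by the largest Euclidean norm $\rho$ of an off-diagonal row of the information matrix. The argument, however, needs the $\ell_1$-norm, and it leaves out sparse penalties. We ask whether Euclidean conditions suffice for a *typical* truth. The setting is a Gaussian linear model with noise level $\sigma$ and deterministic design. The $p$ coefficients have arbitrary magnitudes and random signs.

For well-conditioned designs, the plug-in bias is negligible for all even, convex, $\lambda$-Lipschitz separable penalties if and only if $\rho(\lambda+\sigma)\ll\sigma$. For the lasso with $\lambda\asymp\sigma\sqrt{\log p}$, a bounded condition number alone gives the sup-norm error $\sigma\exp\{C(\log\log p)^2\}$. Both sources of randomness matter. The error can be of order $\lambda p^{1/2}$ for the worst signs, and $\lambda p^{1/4-\eta}$ for random signs without noise.

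*AMS 2010 Subject Classification:* Primary 62J07. Secondary 62F12, 60E15.

*Keywords:* sup-norm, plug-in estimation, separable perturbation, lasso, random signs.

## 1 Introduction

The paper Spokoiny (2025) reduces estimation in sup-norm to semiparametric plug-in estimation. Let the information matrix $F$ have unit diagonal, and let a pilot estimator have error $u$. Re-estimating coordinate $j$, with the others fixed at the pilot, produces the semiparametric bias $b_j$. The results of that paper are stated in terms of the coefficient $\rho$, where

$$
b_j=\sum_{m\ne j}F_{jm}u_m,\qquad \rho_j^2=\sum_{m\ne j}F_{jm}^2,\qquad \rho=\max_j\rho_j. \tag{1.1}
$$

Two features of that theory motivate this study. First, its proofs use $|b_j|\le\rho\|u\|_\infty$. The best constant in this inequality is the $\ell_1$-norm of the row, which can be as large as $\rho\sqrt{p-1}$. The lemma given there to bound it by $\rho$ is not valid, and a bound in terms of $\rho$ must rely on cancellation in (1.1). Second, the treatment of separable penalties $\sum_jt_j(\upsilon_j)$ requires smoothness and expressly excludes $t_j=\lambda|\cdot|$.

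This raises a question. *Does the cancellation occur for most sign patterns of the truth, even when the penalty is not smooth?*

For deterministic designs, the usual sup-norm bounds for the lasso rest on $\ell_1$-type conditions. Examples are mutual coherence (Lounici, 2008), irrepresentability (Wainwright, 2009), and bounded row sums of an inverse matrix (van de Geer, 2016). Javanmard and Montanari (2018) and Bellec and Zhang (2022) obtain cancellation from a Gaussian random design. Dudeja, Sen and Lu (2024) use random signs to prove universality for nearly deterministic designs, at the level of averages over coordinates.

The closest work is Candès and Plan (2009), who use random signs and Euclidean conditions. Their support recovery theor requires every nonzero coefficient to exceed $8\sigma\sqrt{2\log p}$. The error is then linear in the signs, and Hoeffding's inequality applies. For arbitrary magnitudes, the active set depends on the signs. The error is then Lipschitz but not convex in the signs, and such functions need not concentrate.

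### This paper's contribution

**Plug-in estimation.** Theorem 2.1 bounds $b_j$ by $\rho_j(\lambda+\sigma)$ in order whenever $\rho\lambda\lesssim\sigma$. It needs neither smoothness of the penalty nor a lower bound on the coefficients. Theorem 2.2 gives a matching lower bound for every well-conditioned $F$. Thus (1.1) is the right coefficient for generic signs.

**Sup-norm estimation.** Theorem 3.1, the main result, removes the smallness of $\rho$ for the lasso. Over well-conditioned designs and arbitrary magnitudes, we find three regimes.

| Signs | Noise | Worst sup-norm error, in units of $\lambda$ |
|---|---|---|
| least favorable | $0\le\sigma\le\lambda$ | $p^{1/2}$ |
| random | $\sigma=0$ | between $p^{1/4-\eta}$ and $(p\log p)^{1/4}$ |
| random | $\sigma\asymp\lambda/\sqrt{\log p}$ | at most $\exp\{C(\log\log p)^2\}$ |

Here $\eta>0$ is arbitrary, and the condition number depends on $\eta$.

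**Perturbed optimization.** The main tool is a bound on the summed squared responses of the solution to single sign changes. The noise makes it unlikely that a response crosses many kinks of the penalty.

The results concern the Gaussian linear model. They do not cover non-quadratic likelihoods or the complexity penalty.

**Organization of the paper.** Section 2 treats plug-in estimation and Section 3 treats the lasso. Section 4 presents the perturbation results. Section 5 gives an application to sparse regression. Appendix A lists the concentration inequalities used, and Appendix B contains the longer proofs.

## 2 Semiparametric plug-in estimation with a penalized pilot

### 2.1 Basic conditions

Let $Y=X\upsilon^*+\sigma\xi$, where $X\in\mathbb R^{n\times p}$ is deterministic, $p\ge2$, and $\xi\sim N(0,I_n)$. Put

$$
L(\upsilon)=-\tfrac12\|Y-X\upsilon\|^2,\qquad F=X^\top X,\qquad \zeta=\nabla L(\upsilon^*)\sim N(0,\sigma^2F).
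$$

Let $\tilde\upsilon$ maximize $L(\upsilon)-\sum_jt_j(\upsilon_j)$. Its error $u=\tilde\upsilon-\upsilon^*$ minimizes

$$
\tfrac12u^\top Fu-\langle\zeta,u\rangle+\sum_jt_j(\upsilon_j^*+u_j). \tag{2.1}
$$

We use three conditions.

**$(\mathcal F)$** *It holds that $\kappa^{-1}I\le F\le\kappa I$.*

**$(t)$** *Each $t_j$ is even, convex, and $\lambda$-Lipschitz.*

**$(\varepsilon)$** *It holds that $\upsilon_j^*=\varepsilon_jm_j$, where the $m_j\ge0$ are fixed. The $\varepsilon_j$ are independent uniform signs, independent of $\xi$.*

The symbols $\mathbb P$ and $\mathbb E$ refer to both signs and noise, while $\mathbb E_\zeta$ refers to the noise alone. The letter $C$ denotes constants that depend only on $\kappa$. We call $u$ *$\nu$-sub-Gaussian* if $\log\mathbb E e^{\langle a,u\rangle}\le\nu^2\|a\|^2/2$ for all $a$. This implies

$$
\mathbb P\bigl(|\langle a,u\rangle|>\nu\|a\|\sqrt{2x}\bigr)\le2e^{-x}. \tag{2.2}
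$$

### 2.2 A component-wise expansion

In the rest of this section, assume $F_{jj}=1$. Write $W=F-I$ and $w_j=We_j$, so that $b=Wu$ and $\rho_j=\|w_j\|$. The plug-in estimator $\hat\upsilon_j$ maximizes $L$ over $\upsilon_j$, with the other coordinates fixed at $\tilde\upsilon$. Let $\operatorname{prox}_j(y)$ be the minimizer of $(y-x)^2/2+t_j(x)$. The optimality conditions give

$$
\hat\upsilon_j=\upsilon_j^*+\zeta_j-b_j,\qquad \tilde\upsilon_j=\operatorname{prox}_j(\hat\upsilon_j). \tag{2.3}
$$

**Theorem 2.1.** *Assume $(\mathcal F)$, $(t)$, $(\varepsilon)$, and $\sigma>0$. Then $u$ is $\nu$-sub-Gaussian with*

$$
\nu^2=\kappa\sigma^2+8\kappa^2\lambda^2\exp\bigl(4\kappa\rho^2\lambda^2/\sigma^2\bigr). \tag{2.4}
$$

*With probability at least $1-2e^{-x}$, simultaneously for all $j$,*

$$
\bigl|\tilde\upsilon_j-\operatorname{prox}_j(\upsilon_j^*+\zeta_j)\bigr|
\le\bigl|\hat\upsilon_j-\upsilon_j^*-\zeta_j\bigr|
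\le\rho_j\,\nu\sqrt{2(x+\log p)}.
$$

*Proof.* Lemma 4.1 and Proposition 4.2 give (2.4). Apply (2.2) with $a=w_j$, and use (2.3) and the fact that $\operatorname{prox}_j$ is 1-Lipschitz. ∎

### 2.3 Semiparametric adaptivity

The oracle that knows the other coordinates has error $\zeta_j\sim N(0,\sigma^2)$. The next result determines when $\hat\upsilon_j$ matches it.

**Theorem 2.2.** *Assume $(\mathcal F)$ and $\sigma>0$. Let $\mathcal R_j$ be the supremum of $\mathbb Eb_j^2$ over all penalties and magnitudes allowed by $(t)$ and $(\varepsilon)$. Then*

$$
\kappa^{-2}\rho_j^2(\sigma^2+\lambda^2)\le\mathcal R_j\le\rho_j^2\nu^2.
$$

*Hence, along any sequence with bounded $\kappa$,*

$$
\max_j\mathcal R_j=o(\sigma^2)\quad\Longleftrightarrow\quad\rho(\lambda+\sigma)=o(\sigma).
$$

*If the supremum also runs over the signs, then*

$$
\sup|\mathbb E_\zeta b_j|=\lambda\|F^{-1}w_j\|_1,\qquad
\sup|\mathbb E_\zeta u_j|=\lambda\|F^{-1}e_j\|_1. \tag{2.5}
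$$

*Proof.* The upper bound on $\mathcal R_j$ follows from Theorem 2.1. We always have $u=F^{-1}(\zeta-v)$ for a subgradient $v$ with $\|v\|_\infty\le\lambda$. For the lasso, $v\to\lambda\varepsilon$ almost surely as $\min_jm_j\to\infty$. These two facts give (2.5). They also give

$$
\mathcal R_j\ge\sigma^2w_j^\top F^{-1}w_j+\lambda^2\|F^{-1}w_j\|^2,
$$

which implies the lower bound. ∎

**Remark 2.1.** Let $v=(0,1,\dots,1)^\top/\sqrt{p-1}$ and $F=I+\rho(e_1v^\top+ve_1^\top)$, with $\rho\le1/2$. Then $(\mathcal F)$ holds with $\kappa=2$, and $\|F^{-1}e_1\|_1\ge\rho\sqrt{p-1}$. So no bound like Theorem 2.1 holds for all signs.

## 3 Sup-norm bounds for the lasso

In this section $t_j=\lambda|\cdot|$, and the diagonal of $F$ need not be one. If $\rho$ is fixed and $\lambda\asymp\sigma\sqrt{\log p}$, then (2.4) is polynomial in $p$. The next result is subpolynomial without any assumption on $\rho$.

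**Theorem 3.1.** *Assume $(\mathcal F)$, $(\varepsilon)$, and $\lambda\ge\sigma>0$. Then $u$ is $\nu$-sub-Gaussian with*

$$
\nu=\sigma\exp\bigl\{C\log^2(2+\lambda/\sigma+\log p)\bigr\}.
$$

*In particular, if $p\ge16$ and $\sigma\le\lambda\le\sigma\log p$, then with probability at least $1-2/p$,*

$$
\|\tilde\upsilon-\upsilon^*\|_\infty\le\sigma\exp\{C(\log\log p)^2\}. \tag{3.1}
$$

We do not know whether a power of $\log p$ suffices in (3.1). Some dependence on $\lambda/\sigma$ is necessary, as the noiseless case shows.

**Theorem 3.2.** *Assume $(\varepsilon)$ and $\sigma=0$.*

1. *Under $(\mathcal F)$, we have $\|u\|_\infty\le C\lambda(p\log p)^{1/4}$ with probability at least $1-2/p$.*
2. *For every $\eta>0$, there are a constant $\kappa$ and a sequence of designs and magnitudes with $p\to\infty$ such that $(\mathcal F)$ holds and*
$$
\mathbb P\bigl(\|u\|_\infty\ge\lambda p^{1/4-\eta}\bigr)\to1.
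$$

**Remark 3.1.** The solution for $\sigma=0$ maximizes the penalized expected log-likelihood. Take the designs from part 2 and add noise of level $\lambda/\sqrt{\log p}$. By (3.1), the estimator is then closer to the truth than its own population version, by a power of $p$. Thus (3.1) cannot be proved by bounding the penalization bias and the stochastic error separately.

## 4 Separable perturbations and sign changes

### 4.1 Reduction to single sign changes

Let $u^i$ be the minimizer of (2.1) after $\varepsilon_i$ is reversed, with the same $\zeta$.

**Lemma 4.1.** *Assume $(\mathcal F)$, $(t)$, and $(\varepsilon)$. Suppose that for every sign vector and every $a$,*

$$
\sum_i\bigl(\mathbb E_\zeta\langle a,u^i-u\rangle\bigr)^2\le\Gamma^2\|a\|^2. \tag{4.1}
$$

*Then $u$ is $\nu$-sub-Gaussian with $\nu^2=\kappa\sigma^2+\Gamma^2/2$.*

*Proof.* For fixed signs, monotonicity of the subdifferential gives

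$$
\|F^{1/2}\{u(\zeta)-u(\zeta')\}\|\le\|F^{-1/2}(\zeta-\zeta')\|. \tag{4.2}
$$

So $\langle a,u\rangle$ is a $\sigma\sqrt\kappa\|a\|$-Lipschitz function of a standard Gaussian vector. Apply (A.1) given the signs, and then apply (A.2) to $\mathbb E_\zeta\langle a,u\rangle$. Finally, $\mathbb Eu=0$, because reversing both $\varepsilon$ and $\zeta$ reverses $u$. ∎

### 4.2 Weak cross-correlation

When $\rho\lambda\lesssim\sigma$, a sign change acts on the other coordinates as a small shift of the noise. Chen, Chewi and Niles-Weed (2021) use a related $\chi^2$ comparison for mixtures.

**Proposition 4.2.** *Under the conditions of Theorem 2.1, (4.1) holds with $\Gamma=4\kappa\lambda\exp(2\kappa\rho^2\lambda^2/\sigma^2)$.*

*Proof.* Fix the signs and put $\phi_j(x)=\operatorname{prox}_j(\upsilon_j^*+x)-\upsilon_j^*$. Then $|\phi_j(x)-x|\le\lambda$, and $u(\zeta)$ is the unique solution of $u=\phi(\zeta-Wu)$.

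Reversing $\varepsilon_i$ changes only $\phi_i$, and by at most $2\lambda$. Hence $u^i=\phi(\zeta-Wu^i)+d\,e_i$ for some random $d$ with $|d|\le2\lambda$. By uniqueness,

$$
u^i=u(\zeta-d\,w_i)+d\,e_i.
$$

Put $G(\zeta)=\langle a,u(\zeta)\rangle$ and $q=a-W\nabla G$, which is defined almost everywhere. By (4.2), $\|F^{1/2}\nabla G\|\le\sqrt\kappa\|a\|$. Also $\|WF^{-1/2}\|\le\kappa^{1/2}-\kappa^{-1/2}$. Therefore $\|q\|\le\kappa\|a\|$. For almost every $\zeta$,

$$
|\langle a,u^i-u\rangle|=\Bigl|\int_0^dq_i(\zeta-sw_i)\,ds\Bigr|\le\int_{-2\lambda}^{2\lambda}|q_i(\zeta-sw_i)|\,ds.
$$

The likelihood ratio of $\zeta-sw_i$ with respect to $\zeta$ has second moment $\exp(s^2w_i^\top F^{-1}w_i/\sigma^2)$. The Cauchy–Schwarz inequality gives

$$
\mathbb E_\zeta|\langle a,u^i-u\rangle|\le4\lambda\exp(2\kappa\rho^2\lambda^2/\sigma^2)\,\bigl(\mathbb E_\zeta q_i^2(\zeta)\bigr)^{1/2}.
$$

Square this and sum over $i$. ∎

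### 4.3 Fixed-point equations with random kinks

Call a nondecreasing 1-Lipschitz function on $\mathbb R$ a *gate*. Let $\psi=(\psi_1,\dots,\psi_p)$ be gates acting coordinatewise. Fix a matrix $P$ with $\|P\|\le\omega:=1-\kappa^{-2}$. The equation $\Delta=P\psi(\Delta)$ has a unique solution, and for every $z$,

$$
\|\Delta-z\|\le\kappa^2\|z-P\psi(z)\|. \tag{4.3}
$$

Fix a diagonal matrix $\Lambda$ with entries in $[0,1]$. The remainders $r_l(x)=\psi_l(x)-\Lambda_lx$ are 1-Lipschitz.

The first result bounds the $\ell_1$-norm of the remainder. The difficulty is that $\Delta$ depends on the positions of the kinks.

**Proposition 4.3.** *Fix $z\in\mathbb R^p$ and $U\subseteq\{1,\dots,p\}$. Let the gates outside $U$ be deterministic. For $l\in U$, let $(\psi_l,g_l)$ be independent pairs such that $g_l\ge0$ has density at most $H$ and $r_l$ vanishes on $[z_l-g_l,z_l+g_l]$. Let $\theta\ge\kappa^2\|z-P\psi(z)\|$. Then with probability at least $1-p^{-3}$,*

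$$
\sum_{l\in U}|r_l(\Delta_l)|\le C(\theta+H\theta^2)\log^2p.
$$

The second result shows that the responses to $p$ different perturbations cannot align in one direction.

**Proposition 4.4.** *There is $M_0=M_0(\kappa)$ such that the following holds for $M\ge\max(M_0,\log p)$. Let $(\psi_l,\psi_l^\circ,g_l)$ be independent triples such that:*

- *$g_l\ge0$ has density at most $M$;*
- *$\psi_l$ is a gate and $r_l$ vanishes on $[-g_l,g_l]$;*
- *$\psi_l^\circ$ is a gate with $|\psi_l^\circ(0)|\le2M$.*

*Obtain $\psi^i$ from $\psi$ by replacing $\psi_i$ with $\psi_i^\circ$, and let $\Delta^i=P\psi^i(\Delta^i)$. Then for every $a$,*

$$
\sum_i\mathbb E\langle a,\psi^i(\Delta^i)\rangle^2\le\exp(C\log^2M)\|a\|^2.
$$

## 5 Estimation for sparse linear regression

Now allow $p>n$. Let the columns of $X$ have unit norm. Put $S=\{j:m_j>0\}$ and

$$
\rho_S^2=\max_{j\le p}\sum_{m\in S\setminus\{j\}}F_{jm}^2.
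$$

**Theorem 5.1.** *Assume $(\varepsilon)$, $\tfrac12I\le F_{SS}\le2I$, and $\rho_S\le1/(30\sqrt{\log p})$. Let $\lambda=4\sigma\sqrt{\log p}>0$. With probability at least $1-4/p$, the lasso solution is unique and*

$$
\operatorname{supp}\tilde\upsilon\subseteq S,\qquad\|\tilde\upsilon-\upsilon^*\|_\infty\le2\lambda.
$$

*Moreover, for every $j$ and $x>0$,*

$$
\mathbb P\bigl(|\hat\upsilon_j-\upsilon_j^*-\zeta_j|>7\rho_S\lambda\sqrt{2x}\bigr)\le2e^{-x}+4/p.
$$

*Proof.* We use the primal-dual witness argument of Wainwright (2009). Let $u$ be the error of the lasso restricted to $S$. Theorem 2.1 applies to it with $\kappa=2$ and $\nu\le7\lambda$.

By (2.2) with $x=2\log p$ and the Gaussian tail bound, with probability at least $1-4/p$,

$$
\|b\|_\infty\le14\rho_S\lambda\sqrt{\log p}<\lambda/2,\qquad\|\zeta\|_\infty\le\lambda/2.
$$

On this event, $|\zeta_j-b_j|<\lambda$ for $j\notin S$. As $F_{SS}$ is invertible, the restricted solution is then the unique lasso solution. Both bounds follow from (2.2) and (2.3). ∎

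Candès and Plan (2009) verify conditions of this form for most supports of an incoherent design. Theorem 5.1 needs no lower bound on the nonzero coefficients.

Write $s=|S|$ and $\mu=\max_{j\ne m}|F_{jm}|$, so that $\rho_S\le\mu\sqrt s$. For well-conditioned $F_{SS}$, the ratio $(\hat\upsilon_j-\upsilon_j^*)/\sigma$ is asymptotically standard normal when $p\to\infty$ and $\mu^2s\log p\to0$. The usual $\ell_1$ bound for the debiased lasso (Zhang and Zhang, 2014) requires $\mu^2s^2\log p\to0$. If $\mu\asymp n^{-1/2}$, random signs therefore relax the critical dimension condition from $s^2\log p\ll n$ to $s\log p\ll n$.

## Appendix A. Concentration inequalities

The first three facts are standard; see Boucheron, Lugosi and Massart (2013, Chapters 5–7).

**(A.1)** If $f$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\log\mathbb Ee^{f-\mathbb Ef}\le K^2/2$.

**(A.2)** Let $\varepsilon$ be uniform on $\{\pm1\}^p$, and let $\varepsilon^i$ have its $i$-th sign reversed. If $\sum_i\{f(\varepsilon)-f(\varepsilon^i)\}^2\le K^2$ everywhere, then $\log\mathbb Ee^{f-\mathbb Ef}\le K^2/4$.

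**(A.3)** If $A\subseteq\{\pm1\}^p$ has probability at least $1/2$, then the Hamming distance from $\varepsilon$ to $A$ is at most $C\sqrt{p\log p}$ with probability at least $1-p^{-2}$.

**(A.4)** Let $\xi_k\in\{0,1\}$ be a finite adapted sequence with conditional means at most $\pi$. Let $c_k\in[0,\bar c]$ be predictable. With probability at least $1-e^{-x}$,

$$
\sum_kc_k\xi_k\le2\pi\sum_kc_k+\bar c\,x.
$$

The last fact holds because $e^y\le1+2y$ on $[0,1]$, so that $\exp\{\sum_kc_k(\xi_k-2\pi)/\bar c\}$ is a supermartingale.

## Appendix B. Technical proofs

Throughout, $[x]_\delta$ denotes the projection of $x$ onto $[-\delta,\delta]$.

### B.1 Proof of Proposition 4.3

Assume $\theta>0$ and put $D=\Delta-z$. The vector $\psi(z)$ is deterministic. Hence (4.3) gives $\|D\|\le\theta$ for every realization of the gates. For $l\in U$,

$$
|r_l(\Delta_l)|\le(|D_l|-g_l)_+.
$$

The terms with $|D_l|\le\theta/p$ sum to at most $\theta$. Those with $|D_l|>1/(4H)$ sum to at most $4H\theta^2$. Every other term has $y<|D_l|\le2y$ for one of at most $C\log p$ values $y=2^{-k}\theta\le1/(4H)$. Such a term vanishes unless $l$ belongs to $B=\{l\in U:g_l\le2y\}$.

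It therefore suffices to prove that, for each such $y$ and each integer $x\ge1$,

$$
\#\{l\in B:|D_l|>y\}\le Cx(1+H\theta^2/y) \tag{B.1}
$$

with probability at least $1-2^{1-x}$. Indeed, one then takes $x=\lceil C\log p\rceil$, multiplies by $2y$, and sums over $y$.

Put $\pi=2Hy\le1/2$ and $\tau^2=2\pi\theta^2$. Generate each gate in $U$ from three independent objects:

- a *far* version, drawn conditionally on $g_l>2y$;
- a *near* version, drawn conditionally on $g_l\le2y$;
- the indicator of $l\in B$, which selects between them and has mean at most $\pi$.

Condition on all the versions, and test the indicators one at a time. For a tested set $T$, let $z+D^T$ solve the system that uses the selected versions on $T$ and the far versions on $U\setminus T$. Start with $T=\emptyset$. As long as some $l\in U\setminus T$ has $|D_l^T|>\tau$, test one such index.

A negative test leaves $D^T$ unchanged. Moreover, $D^T$ has at most $\theta^2/\tau^2=1/(2\pi)$ entries exceeding $\tau$ in absolute value. So at the start, and after each positive test, another positive test occurs with conditional probability at most $1/2$. The final set thus satisfies $|B\cap T|\le x$ with probability at least $1-2^{-x}$.

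When the procedure stops, the untested indicators are still independent, and $|D_l^T|\le\tau$ on $U\setminus T$. By (A.4), with probability at least $1-e^{-x}$,

$$
\sum_{l\in B\setminus T}(D_l^T)^2\le(1+x)\tau^2.
$$

The two versions of gate $l$ differ by at most $2|D_l^T|$ at the point $z_l+D_l^T$. Hence (4.3) gives $\|D-D^T\|\le2\kappa^2\tau\sqrt{1+x}$. It follows that $\sum_{l\in B\setminus T}D_l^2\le Cx\tau^2$. The count in (B.1) is therefore at most $x+Cx\tau^2/y^2$, as required. ∎

### B.2 Proof of Proposition 4.4

Put $r^i=\psi^i(\Delta^i)-\Lambda\Delta^i$. By (4.3), $\|\Delta^i\|+\|r^i\|\le CM$. So

$$
\Gamma^2:=\sup_{\|c\|=1}\sum_i\mathbb E\Bigl(\sum_l|c_l|\,|r_l^i|\Bigr)^2
$$

is finite. With $G=(I-P\Lambda)^{-1}P$, we have $\Delta^i=Gr^i$ and $\psi^i(\Delta^i)=(I+\Lambda G)r^i$. The matrix $G$ is deterministic and $\|G\|\le\kappa^2$. It is therefore enough to bound $\Gamma$. We also have

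$$
\sum_i\mathbb E(\Delta_l^i)^2\le\kappa^4\Gamma^2\qquad\text{for every }l. \tag{B.2}
$$

**Step 1. A coarse solution.** Set $\delta=M^{-14}$. Fix $i$ and omit it from the notation where possible. Define gates

$$
\bar\psi_i=\psi_i^\circ,\qquad\bar\psi_l(x)=\psi_l(x)-r_l([x]_\delta)\quad(l\ne i).
$$

For $l\ne i$, their remainders satisfy $|\bar r_l(x)|\le(|x|-\delta)_+\le x^2/\delta$.

Let $x^0=0$ and $x^{n+1}=P\bar\psi(x^n)$. Then $\|x^{n+1}-x^n\|\le2M\omega^n$ and $\|x^n\|\le CM$. Choose $N\le C\log M$ with $2M\omega^N\le\delta$, and set

$$
z=x^N,\qquad A_l=\max_{n\le N}|x_l^n|.
$$

We bound these iterates jointly over $i$. Put $R_n^2=\max_l\sum_i(x_l^{n,i})^2$. Unrolling the iteration gives

$$
x^{n+1}=\sum_{k\le n}(P\Lambda)^{n-k}P\,\bar r(x^k).
$$

For any vector $c$, the Cauchy–Schwarz inequality gives

$$
|\langle c,\bar r(x^k)\rangle|\le CM|c_i|+\frac{CM}{\delta}\Bigl(\sum_lc_l^2(x_l^k)^2\Bigr)^{1/2}.
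$$

Take for $c$ a row of $(P\Lambda)^{n-k}P$. It has norm at most $\omega^{n-k}$ and does not depend on $i$. Taking Euclidean norms over $i$ yields

$$
R_{n+1}\le CM\Bigl(1+\delta^{-1}\max_{k\le n}R_k\Bigr).
$$

Since $R_0=0$ and $N\le C\log M$, we obtain the deterministic bound

$$
\sum_i(A_l^i)^2\le\Gamma_0^2:=\exp(C\log^2M)\qquad\text{for every }l. \tag{B.3}
$$

**Step 2. The residual of the coarse solution.** Let $I=\{i\}\cup\{l:A_l>\delta\}$. The iterates can be computed by inspecting only the triples in $I$, one at a time. Indeed, a gate $l\ne i$ is needed only after its argument has left $[-\delta,\delta]$. Given this exploration, the triples outside $I$ are independent and keep their original laws.

By construction,

$$
\|z-P\psi^i(z)\|\le\delta+\Bigl(\sum_{l\ne i}\min(|z_l|,\delta)^2\,\mathbf 1\{g_l<\delta\}\Bigr)^{1/2}.
$$

Apply (A.4) first along $I\setminus\{i\}$ in the order of inspection, with weights $\delta^2$. Continue along the other indices with weights $z_l^2$. These weights are predictable and at most $\delta^2$. Their sum is at most $\sum_lA_l^2\le CNM^2$.

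Take $\pi=M\delta$ and $x=3\log p$. For large $M_0$, with probability at least $1-p^{-3}$,

$$
\|z-P\psi^i(z)\|\le C\sqrt{NM^3\delta}\le M^{-5}. \tag{B.4}
$$

**Step 3. Two $\ell_1$ bounds.** Put $J=I\cup\{l:g_l\le|z_l|\}$, and let $U$ be its complement. We claim that with probability at least $1-3p^{-3}$,

$$
\sum_l|r_l^i|\le CM^5,\qquad\sum_{l\in U}|r_l^i|\le CM^{-3}. \tag{B.5}
$$

For the first bound, condition on triple $i$. Apply Proposition 4.3 to all the other gates, with center $0$, $H=M$, and $\theta=2\kappa^2M$. Then add $|r_i^i|\le CM$.

For the second bound, condition on the exploration, on $J$, and on the triples in $J$. The triples in $U$ are then independent, each conditioned on $g_l>|z_l|$. Since $|z_l|\le\delta$ on $U$, the new gaps $g_l-|z_l|$ have densities at most $2M$. Each $r_l$ vanishes within its new gap of $z_l$. In particular, the conditioning determines the residual in (B.4). When (B.4) holds, apply Proposition 4.3 with center $z$, $H=2M$, and $\theta=\kappa^2M^{-5}$.

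**Step 4. One gate at a time.** For $l\ne i$, let $\Delta^{[l]}$ solve the system $\psi^i$ with gate $l$ replaced by $x\mapsto\Lambda_lx$. This vector does not depend on triple $l$. Applying (4.3) in both directions gives

$$
C^{-1}|\Delta_l^{[l]}|\le|\Delta_l|\le C|\Delta_l^{[l]}|.
$$

If $g_l\ge|\Delta_l^{[l]}|$, then the two solutions coincide and $r_l^i=0$. In every case, $|r_l^i|\le|\Delta_l|$. Hence

$$
\mathbb E|r_l^i|\le C\,\mathbb E\bigl[|\Delta_l^{[l]}|\,\mathbf 1\{g_l<|\Delta_l^{[l]}|\}\bigr]\le CM\,\mathbb E\Delta_l^2. \tag{B.6}
$$

Given an exploration with $l\notin I$, the gap $g_l$ is still independent of $\Delta^{[l]}$. The event $g_l\le|z_l|$ has conditional probability at most $MA_l$. For $l\in I\setminus\{i\}$, we instead use $1\le A_l/\delta$. Together these give

$$
\mathbb E\bigl[|r_l^i|\,\mathbf 1\{l\in J\}\bigr]\le C\delta^{-1}\,\mathbb E\bigl[A_l|\Delta_l|\bigr]\qquad(l\ne i). \tag{B.7}
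$$

**Step 5. Closing the bound.** Let $\|c\|=1$. On the event (B.5), the Cauchy–Schwarz inequality on $J$ and on $U$ gives

$$
\Bigl(\sum_l|c_l|\,|r_l^i|\Bigr)^2\le CM^5\sum_{l\in J}c_l^2|r_l^i|+CM^{-3}\sum_{l\in U}c_l^2|r_l^i|.
$$

Off this event, the left side is at most $CM^2$.

Take expectations and sum over $i$. The terms with $l=i$ and the exceptional events contribute at most $CM^6$. For the other terms in $J$, use (B.7), followed by Cauchy–Schwarz with (B.2) and (B.3). For the terms in $U$, use (B.6) and (B.2). The result is

$$
\Gamma^2\le CM^6+CM^{19}\Gamma_0\Gamma+CM^{-2}\Gamma^2.
$$

For large $M_0$, the last term is at most $\Gamma^2/2$. Hence $\Gamma\le CM^{19}\Gamma_0$. ∎

### B.3 Proof of Theorem 3.1

We condition on the active set and its signs, as in Lee et al. (2016), and use the change of variables of Zhou (2014). An auxiliary Gaussian vector then makes the coordinates independent. This last step is the Hubbard–Stratonovich device; see Bauerschmidt and Bodineau (2019).

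By scaling, take $\sigma=1$. Fix the signs of the truth. Put $\gamma=1/\kappa$ and

$$
P=I-\gamma F,\qquad\phi_l(x)=x-[\upsilon_l^*+x]_{\gamma\lambda},\qquad h=\gamma\zeta+Pu.
$$

Then $\|P\|\le1-\kappa^{-2}$, and the optimality conditions read

$$
u=\phi(h),\qquad\gamma\zeta=h-P\phi(h). \tag{B.8}
$$

Thus $\zeta\mapsto h$ is a piecewise affine bijection.

**Conditional independence.** The two kinks of $\phi_l$ divide $\mathbb R$ into three intervals, each of length at least $2\gamma$. Let $\mathcal B=\prod_l\mathcal B_l$ be the product of these intervals that contains $h$. Let $\Lambda$ be the diagonal matrix of slopes of $\phi$ on $\mathcal B$.

Given $\mathcal B$, the density of $h$ is proportional to $e^{-V(h)}$ on $\mathcal B$, where $V=\zeta^\top F^{-1}\zeta/2$. By (B.8), $V$ is quadratic in $h$, with

$$
\nabla V=\kappa(I-\Lambda P)F^{-1}\zeta,\qquad0\le\nabla^2V\le4\kappa^3I.
$$

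Put $c_0=5\kappa^3$ and $R=c_0I-\nabla^2V$. Let $\varphi=Rh+R^{1/2}Z$, where $Z$ is an independent standard Gaussian vector. Given $(\mathcal B,\varphi)$, the density of $h$ on $\mathcal B$ is proportional to

$$
\exp\{-V(h)-h^\top Rh/2+\langle\varphi,h\rangle\}\ \propto\ \exp\{-c_0\|h-\bar h\|^2/2\},
$$

where $\bar h$ is determined by $(\mathcal B,\varphi)$. The coordinates $h_l$ are therefore conditionally independent truncated Gaussians.

**Bounded densities.** Differentiating the exponent gives

$$
c_0(h-\bar h)=\kappa F^{-1}\zeta-\kappa\Lambda PF^{-1}\zeta-R^{1/2}Z.
$$

The vectors $F^{-1}\zeta$ and $PF^{-1}\zeta$ have centered Gaussian entries with variance at most $C$. Given $\mathcal B$, so does $R^{1/2}Z$. Multiplication by $\Lambda$ does not increase the sup-norm. Hence, with probability at least $1-1/p$,

$$
\max_l\operatorname{dist}(\bar h_l,\mathcal B_l)\le C\sqrt{\log p}. \tag{B.9}
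$$

This event is determined by $(\mathcal B,\varphi)$.

Under (B.9), the conditional density of $h_l$ stays within a factor $e$ of its maximum on an interval of length $1/(C\sqrt{\log p})$. It is therefore at most $C\sqrt{\log p}$. The same bound holds for the density of $g_l$, the distance from $h_l$ to the nearest kink of $\phi_l$.

**Conclusion.** Let $\phi_l^\circ$ be $\phi_l$ with $\varepsilon_l$ reversed. Put

$$
\psi_l(x)=\phi_l(h_l+x)-\phi_l(h_l),\qquad\psi_l^\circ(x)=\phi_l^\circ(h_l+x)-\phi_l(h_l).
$$

Then $|\psi_l^\circ(0)|\le2\gamma\lambda$. By (B.8), reversing $\varepsilon_i$ changes $h$ by the solution $\Delta^i$ of $\Delta^i=P\psi^i(\Delta^i)$. Moreover, $u^i-u=\psi^i(\Delta^i)$.

On the event (B.9), Proposition 4.4 applies conditionally on $(\mathcal B,\varphi)$, with $M=C+\lambda+\log p$. Off this event, use $\|u^i-u\|\le C\lambda$. Thus

$$
\sum_i\mathbb E_\zeta\langle a,u^i-u\rangle^2\le\{\exp(C\log^2M)+C\lambda^2\}\|a\|^2.
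$$

This holds for every sign vector. Jensen's inequality, Lemma 4.1, and (2.2) complete the proof. ∎

### B.4 Proof of Theorem 3.2

**Upper bound.** By (B.8) and (4.3), reversing $k$ signs changes $u$ by at most $C\lambda\sqrt k$. By symmetry, each of the sets $\{u_j\le0\}$ and $\{u_j\ge0\}$ has probability at least $1/2$. Apply (A.3) to these $2p$ sets.

**Lower bound.** Nonconvex Lipschitz functions of $p$ signs can fluctuate at the scale $p^{1/4}$; see Ledoux and Talagrand (1991, Chapter 1). We realize nearly this scale with a well-conditioned lasso that sorts numbers.

**Step 1. A sorting circuit.** Fix an integer $j\ge2$ and put $k=j^2$. A *selector* sorts $k$ inputs with a fixed comparator network of depth $d$ and outputs the middle $j$ entries. It sorts upward or downward according to its own random sign. If its inputs are signs with sum $\Sigma$, its outputs sum to $[\Sigma]_j$.

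A circuit of level $0$ is a single input sign. A circuit of level $\ell+1$ takes $k$ independent circuits of level $\ell$. For each output position, it feeds their $k$ outputs in that position into a new selector. Thus a circuit of level $\ell$ has $k^\ell$ inputs and $j^\ell$ outputs. Reversing all input and selector signs reverses every output, so each output is a uniform sign.

Let $Z_\ell$ be the sum of the inputs and $T_\ell$ the sum of the outputs. For a sum $\Sigma$ of $k$ independent signs, put $\chi=\mathbb E(\Sigma[\Sigma]_j)/k$. We have $x[x]_j\ge x^2-x^4/(4k)$ and $\mathbb E\Sigma^4\le3k^2$, so $\chi\ge1/4$.

Given one subcircuit, the conditional mean of $T_{\ell+1}$ is $\chi$ times the output sum of that subcircuit. Therefore

$$
\mathbb ET_\ell Z_\ell=(k\chi)^\ell,\qquad\mathbb ET_\ell^2\ge\frac{(\mathbb ET_\ell Z_\ell)^2}{k^\ell}\ge(k/16)^\ell.
$$

Since $T_\ell^2\le k^\ell$, it follows that

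$$
\mathbb P\bigl(|T_\ell|\ge\tfrac12(j/4)^\ell\bigr)\ge\tfrac34\,16^{-\ell}. \tag{B.10}
$$

**Step 2. A quadratic program.** Lay out the circuit on $k^\ell$ wires in $d\ell$ layers, carrying unused wires along. In layer $n$, let the orthogonal matrix $O_n$ map each compared pair to its normalized sum and difference, and fix the other wires. A comparator replaces the difference $y$ by $\pm|y|$ and then rotates back.

Introduce variables $x^0\in\mathbb R^{k^\ell}$. For each rotated coordinate $e$ of each layer, introduce two variables $\alpha_e,\beta_e$. Define linear forms by

$$
o_e=\begin{cases}\alpha_e+\beta_e,&e\text{ is a difference coordinate},\\ \alpha_e-\beta_e,&\text{otherwise},\end{cases}
\qquad x^n=O_n^\top o^n,\qquad y^n=O_nx^{n-1}.
$$

Here $o^n$ and $y^n$ collect the entries $o_e$ and $y_e$ of layer $n$. With $q=2^{-1/d}$, set

$$
2\mathcal Q=\|x^0\|^2+\|x^{d\ell}\|^2+\sum_e\Bigl\{\frac{(\alpha_e-\beta_e-y_e)^2}{1-q}+\frac{1-q}{q}(\alpha_e^2+\beta_e^2)\Bigr\}.
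$$

Group together the coordinates $e$ of each selector, and let every remaining coordinate form its own group. Give each group $G$ a sign $\tau_G$. For a sign vector $\varepsilon^0$, consider

$$
\min\ \mathcal Q+\lambda\langle\varepsilon^0,x^0\rangle\quad\text{subject to}\quad\tau_G\alpha_e\ge0,\ \ \tau_G\beta_e\ge0\quad(e\in G). \tag{B.11}
$$

We solve (B.11) backward from the last layer. For fixed $x=\alpha_e-\beta_e$, both $\alpha_e^2+\beta_e^2$ and $o_e^2$ are minimized when $\alpha_e\beta_e=0$. Both then equal $x^2$. The remaining expression $(x-y_e)^2/(1-q)+x^2/q$ has minimum $y_e^2$, attained at $x=qy_e$. Eliminating the last layer thus leaves a problem of the same form with one layer fewer.

By induction, $x^0=-\lambda\varepsilon^0/2$. Also $o_e=q\tau_G|y_e|$ on difference coordinates, and $o_e=qy_e$ elsewhere. So the solution runs the circuit, with a factor $q$ per layer. If $v$ is the indicator of the output wires scaled to unit norm, then

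$$
|\langle v,x^{d\ell}\rangle|=\tfrac\lambda2\,2^{-\ell}j^{-\ell/2}|T_\ell|. \tag{B.12}
$$

At the solution, the terms after layer $n$ have gradient $o^n$ with respect to $o^n$. Hence the derivative of $\mathcal Q$ in a vanishing variable $\alpha_e$ or $\beta_e$ has absolute value at most $|y_e|+|o_e|\le\sqrt2\lambda$. All Lagrange multipliers are therefore below $2\lambda$. The constraints can thus be replaced by the penalties $2\lambda(\tau_G\alpha_e)_-$ and $2\lambda(\tau_G\beta_e)_-$ without changing the solution.

**Step 3. The lasso.** Add one variable $c_G$ for each group, and one further variable $r$. Let $u$ collect all the variables, and define $F$ by

$$
u^\top Fu=2\mathcal Q+\sum_G\Bigl(c_G-\sum_{e\in G}(\alpha_e+\beta_e)\Bigr)^2+\bigl(r-\langle v,x^{d\ell}\rangle\bigr)^2.
$$

The form $\mathcal Q$ contains a fixed multiple of the square of each of its variables. The matrices $O_n$ are orthogonal, the groups have size at most $dk$, and $\|v\|=1$. So $(\mathcal F)$ holds with $\kappa$ depending on $j$ but not on $\ell$. Take $X=F^{1/2}$.

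Give the coordinates $\alpha_e,\beta_e,r$ magnitude zero. Give the coordinates $x^0$ and $c_G$ magnitudes so large that their penalties are linear near the solution. This is possible because $\|u\|$ is bounded independently of the magnitudes.

First omit the penalty on $r$. Minimizing over $r$ gives $r=\langle v,x^{d\ell}\rangle$. Minimizing over $c_G$, whose penalty is $\lambda\varepsilon_Gc_G$, leaves the term $\lambda\varepsilon_G\sum_{e\in G}(\alpha_e+\beta_e)$ plus a constant. With $\tau_G=-\varepsilon_G$,

$$
\lambda(|\alpha_e|+\varepsilon_G\alpha_e)=2\lambda(\tau_G\alpha_e)_-,
$$

and the same holds for $\beta_e$. We have recovered the penalized form of (B.11).

Restoring the penalty $\lambda|r|$ moves the minimizer by at most $\kappa\lambda$. By (B.10) and (B.12), with probability at least $\tfrac34\,16^{-\ell}$,

$$
|r|\ge\tfrac\lambda4(\sqrt j/8)^\ell-\kappa\lambda.
$$

Finally, take a block-diagonal design with $\ell\,16^\ell$ copies of this construction. The last inequality holds in some copy with probability at least $1-e^{-3\ell/4}$. The total dimension is at most $C\ell^2(16j^2)^\ell$. Choose $j$ so large that

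$$
\frac{\log(\sqrt j/8)}{\log(16j^2)}>\max\Bigl(0,\frac14-\eta\Bigr),
$$

and let $\ell\to\infty$. ∎
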